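# Tight Bounds for Poisoning Learned Indexes: A Universal Attack and an Optimal Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned index locates a key by predicting its rank, and an attacker who inserts poison keys can spoil the prediction. Earlier work analyzes such attacks on particular models (Kornaropoulos et al., SIGMOD'22; Sato et al., 2026) and leaves open whether any defense exists. We determine the value of the game between attacker and index designer, including its leading constant. For $n$ legitimate keys, $\lambda$ poisons, pages of $B$ keys and an index of size $S$, let

$$L=\log\frac{n}{SB},\qquad \Phi=\frac{L}{\log(n/\lambda)+\frac12\log L}.$$

(i) One randomized attack forces *every* index of $S$ bits to read $(1-o(1))\Phi-O(1)$ pages per legitimate lookup on average, even if the index knows the legitimate keys.

(ii) If the legitimate keys are fitted by $S$ linear segments with error $B$, an index of $S+1$ keys matches this bound against every attack, without trusted data. The defense extends to arbitrary monotone models and to random keys.

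(iii) No training method achieves this when it is followed by binary or exponential search.

For small indexes, $n^{0.99}$ poisons therefore cost only $O(1)$ reads, while a constant fraction of poisons costs $(2+o(1))\log n/\log\log n$.

## 1 Introduction

Learned indexes [4, 5] replace the inner nodes of a B-tree by a model of the cumulative distribution function (CDF). When the model is accurate to within a page, a lookup reads $O(1)$ pages. Poisoning undermines this guarantee. Kornaropoulos, Ren and Tamassia [3] introduced attacks on linear regression over CDFs. Sato, Aumüller and Matsui [1] proved structural theorems about the optimal attack and bounded its mean squared error (MSE). They list defenses, nonlinear models and multi-stage indexes as open directions.

These analyses fix the victim and measure the quality of its model. They do not say whether the damage is inherent, so three questions remain:

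- How much lookup cost can an attacker force on an *arbitrary* index?
- Can an index built from poisoned data hold the attacker to that cost?
- Is robust training enough?

We answer all three.

- We give an attack that works against all architectures and search procedures at once (Theorem 1).
- We show that any model followed by a comparison-based search can be forced to read $\log(\lambda/(SB))-O(1)$ pages (Theorem 2).
- For piecewise linear data, we give a deterministic defense that matches Theorem 1 in the leading constant (Theorem 3). It needs no knowledge of the budget or of which keys are poisons.
- We extend the defense to every class of increasing models (Theorem 4) and to keys sampled from an unknown smooth density (Theorem 5).

**Table 1.** Average page reads under attack when $SB=n^{o(1)}$, up to factors $1\pm o(1)$. Here $0<c<1$ and $a>0$ are fixed, and the legitimate keys are as in Corollary 1.

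| | $\lambda=n^{1-c}$ | $\lambda=n/\log^a n$ | $\lambda=\Theta(n)$ |
|---|---|---|---|
| Any model with comparison-based search (lower bound) | $(1-c)\log n$ | $\log n$ | $\log n$ |
| Best possible index (both bounds) | $\Theta(1/c)$ | $\dfrac{\log n}{(a+\frac12)\log\log n}$ | $\dfrac{2\log n}{\log\log n}$ |

**Summary of the Argument.** Consider the density of poisons around a query at each of the $L$ dyadic scales. For a typical legitimate query, the squared changes of this density sum to about $(\lambda/n)^2$. A typical change thus has size at most about $(\lambda/n)/\sqrt L$. A secant step shrinks the distance to the target by roughly this factor, so each read gains $\log(n/\lambda)+\frac12\log L$ bits. The attacker prevents anything better by letting the density perform a random walk across scales.

Section 2 reviews earlier work and Section 3 defines the game. Sections 4 and 5 treat attack and defense. Sections 6–8 discuss consequences and limitations, and the appendices contain the deferred proofs.

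## 2 Related Work

### 2.1 Learned Indexes and Search

The PGM-index [5] stores an optimal piecewise linear approximation of the ranks. Zeighami and Shahabi bound the model size needed for a given error [8], and obtain an additive lookup cost of $O(\log(\delta n))$ under a distribution shift $\delta$ [7]. Croquevielle, Sokolovskii and Heinis [6] prove lower bounds for piecewise models followed by linear, binary or exponential search. Theorem 2 is close in spirit to [6, 8]. Theorem 1 restricts neither the model nor the search.

Searching uniformly random keys takes $\Theta(\log\log n)$ probes [11]. Later work handles well-spaced keys with linear extra space [12], or adds a worst-case guarantee [13]. None of these gives a sublogarithmic bound for a small index on adversarially contaminated data. Our search combines exponential search [15] with the classical idea of safeguarding secant steps by bisection [14].

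### 2.2 Attacks on Learned Indexes

The closest works are [1, 3] and the subsequent attack of Sato, Aumüller and Matsui on the PGM-index [2]. That attack increases the segment count by up to $120\times$ with 10% poisons, and its authors call for robust designs. Attacks on ALEX are studied in [9, 10]. To our knowledge, neither a lower bound for all indexes nor a provably optimal defense was known.

### 2.3 Tools

Lemma 3 is a known type of square-function estimate [16, 17], which we prove for completeness. The attack uses a stopped martingale in the style of Kahane's construction [18]. We handle the index bits by the multi-instance method [19, 20].

## 3 Problem Statement

Logarithms are binary, and ranks start at $0$. Let $\mathcal K=\{k_0<\dots<k_{n-1}\}$ be the legitimate integer keys.

**Threat Model.** As in [1, 3], the attacker knows $\mathcal K$ and inserts a set $\mathcal P$ of at most $\lambda$ unused keys between $k_0$ and $k_{n-1}$. We assume $1\le\lambda\le n$, and write $\mathcal X=\mathcal K\cup\mathcal P=\{x_0<\dots<x_{N-1}\}$.

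> **Definition 1 (Index and Cost).** The set $\mathcal X$ is stored in a sorted array of known length, divided into pages of $B\ge1$ cells. An *$S$-bit index* computes a string of $S\ge1$ bits from $\mathcal X$. Given this string and a query $q$, its lookup reads pages adaptively until it has read the page containing $q$. Computation is free. The *cost* is the number of reads averaged over $q\in\mathcal K$.

The experiments of [1, 10] also average over legitimate queries. The case $B=1$ counts accesses to single cells.

> **Definition 2 (PLA).** An *$\varepsilon$-PLA* of $\mathcal K$ with $m$ segments splits $\mathcal K$ into $m$ groups of consecutive keys. Each group has an affine function $\psi$ with $|\psi(k_i)-i|\le\varepsilon$ for all its keys.

We use the notation

$$\alpha=\frac\lambda n,\quad L=\log\frac n{SB},\quad H=\log\frac{\sqrt L}{\alpha},\quad \Phi=\frac LH,\quad \eta=\frac{\log(2H)}H. \tag{1}$$

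We assume $L\ge4$. Then $H\ge\frac12\log L\ge1$, so $\eta\to0$ as $L\to\infty$, uniformly in $\lambda$. Implied constants are absolute unless stated otherwise.

## 4 A Universal Poisoning Attack

Throughout this section, no two legitimate keys are consecutive integers. This only serves to leave one free value in each gap. Otherwise $\mathcal K$ is arbitrary.

### 4.1 Lower Bound for Arbitrary Indexes

> **Theorem 1.** There is a distribution over poison sets, depending only on $\mathcal K,\lambda,S,B$, under which every $S$-bit index has expected cost at least
> $$(1-O(\eta))\,\Phi-O(1).$$
> The index may be randomized and may be designed with full knowledge of $\mathcal K$.

**Parameters.** Put $\gamma=1/H$ and $\delta=\alpha\gamma/(4\sqrt L)$. Let $\beta$ be the least even integer that is at least $2/(\delta\gamma^4)=8H^52^H$. Then $H+3\le\log\beta\le H+5\log H+4$. Set

$$\kappa=\left\lfloor\frac{L-3H-2}{\log\beta}\right\rfloor\ \ge\ (1-5\eta)\Phi-4. \tag{2}$$

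The theorem is trivial if $\kappa<1$. It is also trivial if $H\le16$, since $L$ is then bounded. We exclude both cases.

Let $\ell_j=B\beta^{\kappa-j}$ and $R=\lfloor(n-1)/\ell_0\rfloor$. Since $\ell_0\le 2^{-3H-2}n/S$ and $2^{3H}\ge LH\ge\kappa H$,

$$R\ge S\kappa/\gamma,\qquad R\ell_0\ge(1-\gamma)n. \tag{3}$$

**The Attack.** Divide $[0,R\ell_0)$ into $R$ *roots* of length $\ell_0$. Repeatedly divide each interval into $\beta$ equal children, down to depth $\kappa$. Every node $I$ receives a slope $s_I$, and roots receive $\alpha/2$.

Each internal node draws an independent variable $u_I$, uniform in $[-1,1]$. The node is *active* if $|s_I-\alpha/2|\le\alpha/4$. An active node gives slope $s_I+\delta u_I$ to the left half of its children and $s_I-\delta u_I$ to the right half. An inactive node passes on $s_I$ unchanged. All slopes lie in $[0,\alpha]$.

Let $G(t)$ be the integral of the leaf slopes over $[0,t]$, and insert

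$$\mathcal P=\{k_i+1:\ 0\le i<R\ell_0,\ \lfloor G(i+1)\rfloor>\lfloor G(i)\rfloor\}. \tag{4}$$

There are exactly $\lfloor\alpha R\ell_0/2\rfloor\le\lambda$ poisons. For $i\le R\ell_0$, the key $k_i$ lands in cell $\pi(i)=i+\lfloor G(i)\rfloor$.

For a node $I=[c,c')$, let $D(I)=\{\pi(c),\dots,\pi(c')-1\}$, so that $|D(I)|\le2|I|$. The mean leaf slope on $I$ is always $s_I$. This gives the following property.

**Locality.** The variables of $I$ and its descendants affect neither the set $D(I)$ nor the contents of any cell outside it.

The key lemma deals with a lookup whose index string is fixed in advance. Call a lookup *fast* if it finishes within $(1-\gamma)\kappa$ reads.

> **Lemma 1.** Fix a deterministic lookup procedure, a root $I_0$, and all variables outside the tree of $I_0$. For a uniform integer $i\in I_0$, the lookup of $k_i$ is fast with probability at most $5\gamma$.

*Proof.* We may assume that the procedure scans all pages after $\kappa$ reads, so it always finishes. Fix $i$, let $I_0\supset\dots\supset I_\kappa$ be the nodes containing it, and fix all variables off this path. Write $u_j=u_{I_j}$.

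Let $\tau_j$ be the first time that a page meeting $D(I_j)$ is read. Then $\tau_0\le\dots\le\tau_\kappa$. Call $j<\kappa$ a *tie* if $\tau_{j+1}=\tau_j$. The lookup takes at least $\tau_\kappa$ reads, so a fast lookup has at least $\gamma\kappa$ ties.

By locality, the number of the page read at time $\tau_j$ is determined by $u_0,\dots,u_{j-1}$. Condition on these variables. Let $c$ be the left endpoint of $I_{j+1}$, and let $d_j$ be its distance to the nearer endpoint of $I_j$. If $I_j$ is active, then $G(c)$ equals a constant plus $\delta d_ju_j$.

A tie requires $D(I_{j+1})$ to meet the determined page. This confines $G(c)$ to an interval of length $B+2\ell_{j+1}\le3\ell_{j+1}$. Hence, if $I_j$ is active and $d_j\ge\gamma^2\ell_j$, a tie has probability at most

$$\frac{3\ell_{j+1}}{2\delta\gamma^2\ell_j}=\frac3{2\delta\gamma^2\beta}\le\gamma^2.$$

Over the choice of $i$, we have $\Pr[d_j<\gamma^2\ell_j]\le2\gamma^2+1/\beta\le3\gamma^2$. For fixed $i$, the slopes $s_{I_j}$ form a martingale with increments of magnitude at most $\delta$. By Chebyshev's inequality, $I_j$ is inactive with probability at most $16\kappa\delta^2/\alpha^2\le\gamma^2$.

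The expected number of ties is therefore at most $5\gamma^2\kappa$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* Fix the random choices of the index. For $\zeta\in\{0,1\}^S$, let $\varphi_\zeta$ be the fraction of integers $i\in[0,R\ell_0)$ whose lookup is fast when run with string $\zeta$. This is a function of the variables $u_I$.

Fix $\zeta$, draw $S$ such integers independently, and run their lookups in turn for at most $\kappa$ reads each. The probability that all are fast is $\mathbb E[\varphi_\zeta^S]$.

The cell range of each root is deterministic, and its contents depend only on the variables of its own tree. Reveal these variables when a page meeting the range is first read. A page meets at most two such ranges, so at most $2S\kappa$ trees are revealed. The other trees keep their original independent distributions.

Condition on the earlier lookups. By (3), the next query lies in a revealed tree with probability at most $2\gamma$. Otherwise Lemma 1 applies. Thus $\mathbb E[\varphi_\zeta^S]\le(7\gamma)^S$, and

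$$\mathbb E\Big[\max_\zeta\varphi_\zeta\Big]\le\Big(\sum_\zeta\mathbb E[\varphi_\zeta^S]\Big)^{1/S}\le14\gamma.$$

Whichever string the index chooses, its expected cost is at least $(1-\gamma)^2(1-14\gamma)\kappa$, using (3) again. Now apply (2). ∎

### 4.2 Lower Bound for Comparison-Based Search

Call an index *comparison-based* if all it learns from an unsuccessful read is whether $q$ lies to the left or to the right. This includes any model followed by linear, binary or exponential search.

> **Theorem 2.** There is a distribution over poison sets under which every comparison-based $S$-bit index has expected cost at least $\log(\lambda/(SB))-O(1)$, even if it is designed with full knowledge of $\mathcal K$.

The proof uses a single level of the attack and appears in Appendix A.

## 5 An Optimal Defense

### 5.1 Secant-Stride Search

Let $\bar t=\lceil(N-1)/B\rceil$, and define the *pivots* $z_t=x_{\min(tB,N-1)}$ for $0\le t\le\bar t$. Put $w=\lceil\bar t/S\rceil$. The index stores every $w$-th pivot and the last one, which is at most $S+1$ keys.

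The search takes a strictly increasing function $f$. For piecewise linear data, $f$ is simply the identity. To *probe* $t$ is to read $z_t$ and compute $y_t=f(z_t)-f(q)$. A *bracket* is an interval of pivot numbers whose endpoints are known and have $y$-values of opposite signs. The stored pivots supply an initial bracket of width at most $w$.

The search halts as soon as it knows a pivot equal to $q$, or two adjacent pivots that enclose $q$. One more read then fetches the page of $q$.

**Algorithm 1 (Secant-Stride Search).**

```
J ← initial bracket
for epoch j = 1, 2, ...:
    bisect J twice                  // nothing else changes J
    b ← known pivot number in J with smallest |y_b|
    a ← endpoint of J with y_a · y_b < 0
    repeat the following round, stopping after 2^j probes in total:
        u ← ceil( |y_b| · (a − b) / (y_a − y_b) )
        probe from b toward q at offsets u, 2u, 4u, ..., clipped to J,
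            until q is passed, then continue by binary search
        end the round at its first probe c with |y_c| ≤ |y_b| / 2
        (a, b) ← (b, c)

Fallback: after Λ = ceil(log w) probes overall,
          abandon the loops and binary search in J.
```

A round is an exponential search whose first step is a secant step. The fallback limits every lookup to $2\Lambda+1=2L+O(1)$ reads on any data.

### 5.2 Optimality for Piecewise Linear Data

> **Theorem 3.** Suppose that $\mathcal K$ has a $B$-PLA with $m$ segments. For every poison set of size at most $\lambda$, Algorithm 1 with $f(x)=x$ has cost at most
> $$(1+O(\eta))\,\Phi+O\big(\log(2+\Phi)+m/S\big).$$

The algorithm is not given $\mathcal K$, $\lambda$, $m$ or the segments. Together with Theorem 1, this determines the value of the game.

> **Corollary 1.** Let keys have $O(\log n)$ bits, and let $SB\le n^{1-c}$ for a fixed $c>0$. Suppose that $\mathcal K$ contains no consecutive integers and has a $B$-PLA with at most $S$ segments. Over all indexes occupying the space of $S+1$ keys,
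> $$\min_{\text{index}}\ \max_{\mathcal P}\ \mathrm{cost}=\Phi\pm O\big(\eta\Phi+\log(2+\Phi)\big).$$
> The constants depend on $c$ and on the key length relative to $\log n$. The value is $(1+o(1))\Phi$ whenever $\Phi\to\infty$, and it is bounded if and only if $\lambda\le n^{1-\Omega(1)}$.

*Proof.* The upper bound is Theorem 3. For the lower bound, apply Theorem 1 with $O(S\log n)$ bits. This lowers $L$ by $O(\log L)=O(H)$ and lowers $H$ by $O(1)$, so it lowers $\Phi$ by at most $O(1)$. The last claim follows from $L=\Theta(\log n)$. ∎

We derive Theorem 3 from a lemma that also covers the later extensions. Give cell $i$ a weight $\mu_i$, and let $\Gamma(i)=\sum_{0\le i'<i}\mu_{i'}$. The weights appear only in the analysis.

> **Lemma 2.** Let $L\ge4$ be arbitrary, define $H,\Phi,\eta$ from it by (1), and put $v=\alpha H^2$. Let each search start from a bracket of width at most $w$, where $2^{L-1}\le w\le2^{L+2}$. Assume the following.
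>
> **(W)** For some $1\le r\le1+v$, all weights lie in $\{0\}\cup[1/r,1]$. Moreover $\sum_i(1-\mu_i)\le\lambda$, and at most $n/H^2$ legitimate keys have weight $0$.
>
> **(F)** The legitimate keys are covered by $m$ runs of consecutive cells. On each run, some increasing affine $\psi$ satisfies $|\psi(f(x_i))-\Gamma(i)|\le3B$.
>
> Then the average number of probes over $q\in\mathcal K$ is at most
> $$(1+O(\eta))\Phi+O\big(\log(2+\Phi)+mwB/n\big).$$

*Proof sketch.* Around most legitimate keys, the mean weight has small total variation across scales (Lemma 3). A round across which it barely changes takes one probe and gains $H-O(\log H)$ bits, and the other rounds are few (Lemma 4). The bisections move the bracket into a single run at small average cost. Appendices B and C give the complete argument.

*Proof of Theorem 3.* Give legitimate keys weight $1$ and poisons weight $0$, so (W) holds with $r=1$. For each segment, take the run from its first key to its last, and let $\psi$ interpolate the ranks of these two keys. For a one-key segment, any positive slope will do.

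On the segment, $\psi$ is within $B$ of the PLA's line, so its error on legitimate keys is at most $2B$. By monotonicity, its error against $\Gamma$ on the poisons of the run is at most $2B+1\le3B$. Thus (F) holds. Finally, $w=\lceil\bar t/S\rceil$ lies in $[2^{L-1},2^{L+2}]$, and $wB/n\le4/S$. ∎

### 5.3 Arbitrary Model Classes

Let $\mathcal F$ be any class of strictly increasing functions, such as monotone splines or monotone neural networks. Say that $f$ *fits* a key set if it predicts every rank in that set with error at most $B$.

> **Theorem 4.** Suppose that some $f\in\mathcal F$ fits $\mathcal K$. Against every poison set of size at most $\lambda$, cost $(1+O(\eta))\Phi+O(\log(2+\Phi))$ is achieved by storing $S+1$ keys together with either
>
> (a) the model $f$, if it is known, or
>
> (b) $r=\lceil\alpha H^2\rceil=O(1+\alpha\log^2L)$ models from $\mathcal F$, selected using only $\mathcal X$ and the numerical parameters.

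In (b), one model suffices when $\lambda=o(n/(\log\log n)^2)$.

*Proof.* For (a), use the weights of Theorem 3, a single run, and the identity as $\psi$.

For (b), call $\mathcal K'\subseteq\mathcal X$ a *candidate* if it contains $x_0$ and $x_{N-1}$, omits at most $\lambda$ keys, and is fitted by a member of $\mathcal F$. Choose candidates $\mathcal K_1,\mathcal K_2,\dots$ greedily, each covering as many new keys as possible. Let $f_1,f_2,\dots$ be their models.

The gains are nonincreasing, and the gains of steps $2,\dots,r+1$ sum to at most $\lambda$. Since $\mathcal K$ is itself a candidate, at most $\lambda/r\le n/H^2$ legitimate keys lie outside $\mathcal K_1\cup\dots\cup\mathcal K_r$.

Run Algorithm 1 with the mean $\bar f$ of $f_1,\dots,f_r$. Let $\mu_i$ be the fraction of $j\le r$ with $x_i\in\mathcal K_j$. Then (W) holds. By monotonicity, $f_j(x_i)$ is within $B+1$ of the number of keys of $\mathcal K_j$ below $x_i$. Averaging gives $|\bar f(x_i)-\Gamma(i)|\le B+1$, so Lemma 2 applies with $m=1$. ∎

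### 5.4 Random Keys

Random keys have no PLA with constant error and few segments. The same bound still holds up to an additive $O(\log\log n)$, the order already needed without poisons [11]. Keys are real in this subsection.

> **Theorem 5.** Fix $\xi>0$ and a Lipschitz density on a bounded interval. Let $\mathcal K$ consist of $n$ independent samples, and let the attacker choose $\mathcal P$ after seeing them. Put $S=B=1$. A search that stores nothing and does not know the density has expected cost at most $(1+\xi)\Phi+O(\log\log n)$. The constant depends on $\xi$ and the density.

Appendix D proves this by running Algorithm 1 at decreasing page sizes. Theorem 1 applies to every realization of $\mathcal K$, with any value in the gap in place of $k_i+1$. The leading term is therefore optimal whenever $\Phi/\log\log n\to\infty$.

## 6 Discussion

**On Robust Training.** Sato et al. [1] argue that standard robust regression is unlikely to help, because poisons do not look like outliers. Theorem 2 gives a stronger reason. Even perfect knowledge of $\mathcal K$ does not help a comparison-based search, because the poisons still displace the legitimate records. A successful defense has to use the values it reads.

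**On MSE as an Attack Objective.** The Seg+E attacks of [1] concentrate the poisons in at most three blocks. If $\mathcal K$ has a $B$-PLA with $m$ segments and the blocks lie inside gaps, $m+O(1)$ segments absorb such an attack. An attack that is optimal against an adapting defender looks very different: (4) puts at most one poison in each gap and varies the density at many scales.

**On Gapped Arrays.** The proof of Theorem 1 uses only that a read returns at most $B$ consecutive cells. It therefore covers sorted layouts with empty slots, provided that the positions and contents of those slots are charged to $S$.

## 7 Limitations and Future Work

The results are asymptotic. We have not optimized the lower-order terms or run experiments. The cost counts accesses to the data array. Algorithm 1 also performs $O(\log S)$ comparisons among stored keys, and $O(1)$ arithmetic operations and evaluations of $f$ per probe.

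The guarantee is an average over legitimate keys, and some averaging is necessary. Applying Theorem 1 to the first $\lambda$ keys forces about $2L'/\log L'$ reads on those keys, where $L'=\log(\lambda/(SB))$. The optimal cost for general skewed workloads remains open.

Theorem 4 requires monotone models. Part (b) also requires an optimization over $\mathcal F$ for which we claim no running-time bound.

## 8 Conclusion

Poisoning imposes an unavoidable lookup cost of about $L/(\log(n/\lambda)+\frac12\log L)$ reads. One attack forces this cost on every index. A modification of exponential search attains it whenever the legitimate data is learnable, without trusted data. In particular, small learned indexes can keep constant average lookup cost under $n^{1-c}$ poisons, which no change of training alone can achieve.

## A Proof of the Comparison-Based Lower Bound

*Proof of Theorem 2.* Take $S$ roots of length $\ell=2\lfloor(n-1)/(2S)\rfloor\ge n/S-2$. Give the two halves of root $I$ the slopes $\frac\alpha2(1\pm u_I)$, with independent $u_I$ uniform in $[-1,1]$. Insert poisons as in (4).

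Let $i$ be an integer in the interior of a root, at distance $d_i\ge1$ from the nearer endpoint. Then $G(i)$ is uniform on an interval of length $\alpha d_i$. Any given page thus contains $k_i$ with probability at most $B/(\alpha d_i)$.

Fix the random choices of the index and a string $\zeta$. Let $T_\zeta(i)$ be the number of reads for $k_i$. The lookup is a binary decision tree, so it can reach fewer than $2^t$ pages within $t$ reads. Hence

$$Y_\zeta(i)=\log(\alpha d_i/B)-T_\zeta(i)$$

satisfies $\Pr[Y_\zeta(i)\ge y]\le2^{-y}$, which gives $\mathbb E[2^{Y_\zeta(i)/2}]\le2$.

Let $Y_\zeta(I)$ be the mean of $Y_\zeta(i)$ over the interior integers of $I$. By convexity, $\mathbb E[2^{Y_\zeta(I)/2}]\le2$. The value $T_\zeta(i)$ depends only on the page of $k_i$, so $Y_\zeta(I)$ depends only on $u_I$. By independence,

$$\mathbb E\Big[\max_\zeta2^{\frac12\sum_IY_\zeta(I)}\Big]\le2^S\cdot2^S.$$

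Jensen's inequality now gives $\mathbb E[\max_\zeta\frac1S\sum_IY_\zeta(I)]\le4$.

The mean of $\log d_i$ is $\log\ell-O(1)$. The keys considered therefore cost at least $\log(\lambda/(SB))-O(1)$ on average. Omitting the at most $3S$ other keys loses at most $(3S/n)\log(n/S)=O(1)$. ∎

## B Variation of the Poison Density

Let $g:\mathbb Z\to\mathbb R$ and $d\ne0$. Write $A_g(p,d)$ for the mean of $g$ over the $|d|$ consecutive integers that start at $p$ and run in the direction of $d$. Define

$$\omega^g_j(p)=\max_{2^j\le|d|,|d'|\le2^{j+1}}|A_g(p,d)-A_g(p,d')|,\qquad V_g(p)=\Big(\sum_{j\ge0}\omega_j^g(p)^2\Big)^{1/2}.$$

Both are subadditive in $g$.

> **Lemma 3.** If $g\ge0$ has finite support and $v>0$, then $V_g(p)>v$ for at most $O(\|g\|_1/v)$ integers $p$.

*Proof.* **1. An $\ell^2$ bound.** Let $E_l$ average over dyadic intervals of length $2^l$, and put $g_l=E_lg-E_{l+1}g$. Then $g=\sum_{l\ge0}g_l$ and $\sum_l\|g_l\|_2^2=\|g\|_2^2$.

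On a dyadic interval $I$ of length $2^{l+1}$, the function $g_l$ takes opposite values $\pm c_I$ on the two halves, with $c_I\ge0$. Thus $\|g_l\|_2^2=2^{l+1}\sum_Ic_I^2$. Fix $j$, and let $c(p)$ be the largest $c_I$ among the intervals within distance $2^{j+1}$ of $p$.

- Suppose $l\le j$. Only the two end intervals contribute to a sum of $g_l$ over consecutive integers, so $\omega_j^{g_l}(p)=O(2^{l-j}c(p))$. Each $I$ is near $O(2^j)$ points.
- Suppose $l>j$. Then $\omega_j^{g_l}(p)\le2c(p)$, and it vanishes unless $p$ is within $2^{j+1}$ of a multiple of $2^l$. Each $I$ is near $O(2^j)$ such points.

In both cases $\|\omega_j^{g_l}\|_2=O(2^{-|j-l|/2}\|g_l\|_2)$. By subadditivity and Cauchy–Schwarz,

$$\|V_g\|_2^2\le\sum_j\Big(\sum_lO(2^{-|j-l|/2})\|g_l\|_2\Big)^2=O(\|g\|_2^2).$$

**2. The Calderón–Zygmund decomposition.** Let $Q$ range over the maximal dyadic intervals on which $g$ has mean greater than $v$. These means are at most $2v$, and $\sum_Q|Q|\le\|g\|_1/v$.

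Obtain $g'$ by replacing $g$ with its mean on each $Q$. Then $0\le g'\le2v$ and $\|g'\|_1=\|g\|_1$. Step 1 gives $\|V_{g'}\|_2^2=O(v\|g\|_1)$.

The remainder $g''=g-g'$ vanishes outside the intervals $Q$. On each $Q$ it has sum $0$ and absolute sum at most $4v|Q|$. Discard the at most $3\|g\|_1/v$ points $p$ with $\operatorname{dist}(p,Q)\le|Q|$ for some $Q$.

For a remaining $p$, only the $Q$ containing the far end of an averaging interval contributes to $A_{g''}(p,d)$. Hence

$$V_{g''}(p)^2\le\sum_Q\ \sum_{j:\,2^{j+1}\ge\operatorname{dist}(p,Q)}\Big(\frac{8v|Q|}{2^j}\Big)^2=O\Big(v^2\sum_Q\frac{|Q|^2}{\operatorname{dist}(p,Q)^2}\Big).$$

Summing over the remaining $p$ gives $O(v^2\sum_Q|Q|)=O(v\|g\|_1)$. So $V_g(p)^2$ also sums to $O(v\|g\|_1)$ over these points, and Markov's inequality finishes the proof. ∎

## C Analysis of the Search

Assume the hypotheses of Lemma 2, and give weight $1$ to all cells outside the array. Let $g(t)$ be the mean of $1-\mu_i$ over page $t\in\mathbb Z$. Then $0\le g\le1$ and $\|g\|_1\le\lambda/B$.

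Fix a legitimate query $q$ and a run containing it. The largest key is a bracket endpoint and needs no probes, so assume $z_p\le q<z_{p+1}$. Put

$$\sigma(d)=1-A_g(p,d),\qquad F(d)=d\,\sigma(d),\qquad F(0)=0.$$

The function $F$ is $1$-Lipschitz.

Consider an epoch in which the search survives the two bisections. Call it *regular* if all pivots of $J$ then lie in the run of $q$, and *irregular* otherwise. Since $J$ shrinks, the regular epochs come last.

For $d\ge0$ we have $BF(d)=\Gamma((p+d)B)-\Gamma(pB)$. For $d<0$ the same holds with $p+1$ in place of $p$. Thus $BF(d)$ is within $2B$ of the difference of $\Gamma$ between the cells of $z_{p+d}$ and $q$.

The algorithm is invariant under positive scaling of $y$. Multiply $y$ by the slope of $\psi$ divided by $B$, and renumber the pivots by their offset $d$ from $p$. In a regular epoch, (F) then gives

$$|y_d-F(d)|\le8\qquad(d\in J). \tag{5}$$

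### C.1 Regular Epochs

> **Lemma 4.** Suppose that $\sigma(d)\ge1/M$ for all $d\ne0$, and let $W=\sum_{j=0}^{\Lambda}\omega_j^g(p)$. If there are $e$ regular epochs, then for every $h\ge1$ they use at most
> $$\Lambda/h+O(M^3+Me+2^hM^4W)$$
> probes.

*Proof.* By (5), every $d\in J$ satisfies

$$|y_d|\le|d|+8,\qquad|d|\le M(|y_d|+8). \tag{6}$$

Write $Y=|y_b|$. This quantity never increases, even between epochs, and each completed round at least halves it. At the start of a round, either $y_a$ and $y_b$ have opposite signs with $Y\le|y_a|$, or $Y\le|y_a|/2$. In both cases

$$Y\le|y_a|\le2|y_a-y_b|. \tag{7}$$

The secant through $a$ and $b$ has the root

$$c^*=\frac{by_a-ay_b}{y_a-y_b}=\frac{y_ay_b}{y_a-y_b}\Big(\frac b{y_b}-\frac a{y_a}\Big), \tag{8}$$

and $u=\lceil|c^*-b|\rceil\ge1$. Since $0\in J$, the first probe $c_1$ of the round satisfies $|c_1|\le|c^*|+1$ even after clipping.

**1. Every round takes $O(\log 2M)$ probes.** By (6)–(8), $|c^*|\le4M(Y+8)$. Hence $|b|$, $u$ and all offsets used are $O(M(Y+1))$. If $Y<64$, the entire exponential search takes $O(\log2M)$ probes.

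If $Y\ge64$, then $|y_a-y_b|\ge32$. By (5) and the Lipschitz property,

$$|a-b|\ge|y_a-y_b|-16\ge|y_a-y_b|/2,$$

so $u\ge Y/2$. The doubling therefore takes $O(\log2M)$ probes. Unless the round ends earlier, $O(\log2M)$ binary steps then reach a probe $c$ with $|c|\le Y/4$. This probe has $|y_c|\le Y/4+8\le Y/2$ and ends the round.

**2. Exceptional rounds.** Set aside the first and last round of each epoch, and all rounds with $Y<200M$. Completed rounds have distinct $b$, and $Y<200M$ implies $|b|=O(M^2)$. The rounds set aside, together with the bisections, cost $O(Me+M^3)$ probes. Call the other rounds *ordinary*.

**3. Smooth rounds.** For an ordinary round, let $\Delta=|\sigma(a)-\sigma(b)|$. Here $a,b\ne0$, because $|y_0|\le8$. For $d\in\{a,b\}$, (5) gives $|d/y_d-1/\sigma(d)|\le8M/Y$. By (7) and (8), $|c^*|\le2M^2\Delta Y+32M$. Consequently

$$|y_{c_1}|\le2M^2\Delta Y+41M\le\max(4M^2\Delta Y,\ 82M).$$

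Call the round *smooth* if $4M^2\Delta\le2^{-h}$, and *rough* otherwise. A smooth round ends after one probe. It either divides $Y$ by at least $2^h$, or brings $Y$ below $200M$ and is the last ordinary round. Initially $Y\le2^\Lambda+8$, so there are at most $\Lambda/h+1$ smooth rounds.

**4. Rough rounds.** In an ordinary round, $a$ is the $b$ of the previous round. The intervals $[|y_b|,|y_a|]$ of ordinary rounds therefore have disjoint interiors, and each has endpoint ratio at least $2$.

By (6), both $|a|$ and $|b|$ lie in $[|y_b|/2,\,2M|y_a|]$. Chaining through the powers of two between them bounds $\Delta$ by the sum of $\omega_j^g(p)$ over those $j\le\Lambda$ for which $[2^j,2^{j+1}]$ meets this range.

A given $j$ occurs only if $[|y_b|,|y_a|]$ meets $[2^{j-1}/M,\,2^{j+2}]$. This happens in $O(\log2M)$ rounds. Hence $\sum\Delta=O(MW)$, and there are $O(2^hM^3W)$ rough rounds. By Step 1, they cost $O(2^hM^4W)$ probes. ∎

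### C.2 Averaging over Queries

*Proof of Lemma 2.* Every search takes $O(L)$ probes. We may therefore assume that $L$, and hence $H$, exceeds a large constant. Put $M=(1+v)^2\le4H^4$. Call $q$ *good* if $V_g(p)\le v$ and $\sigma(d)\ge1/M$ for all $d\ne0$.

**1. Few keys are bad.** By Lemma 3, the first condition fails on $O(\lambda/(Bv))$ pages. These hold $O(n/H^2)$ keys.

For the second condition, call an interval of pages *heavy* if its zero-weight cells number more than $v$ times its positive-weight cells. There are at most $\lambda$ zero-weight cells, so there are finitely many heavy intervals. A minimal subfamily with the same union covers each page at most twice. The union therefore contains at most $2\lambda/v=2n/H^2$ positive-weight cells. By (W), it contains at most $3n/H^2$ legitimate keys.

If $p$ is outside this union, every interval containing $p$ has mean weight at least $1/(r(1+v))\ge1/M$. In total, bad keys contribute $O(L/H^2)=O(\eta\Phi)$ to the average.

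**2. Good keys.** Since $\alpha\sqrt L=L2^{-H}$, Cauchy–Schwarz gives

$$W\le v\sqrt{\Lambda+1}=O(H^2L2^{-H}).$$

Apply Lemma 4 with $h=H-20\log H$. Then $2^hM^4W=O(L/H^2)$ and $\Lambda/h\le(1+O(\eta))\Phi+O(1)$.

Let $T_0\le\Lambda$ be the number of probes outside the fallback, and let $T_1$ count those in irregular epochs. Epoch lengths grow geometrically, so $e\le\log(T_0+2)=O(H)$. It follows that

$$M^3+Me=O(1+e+\alpha H^{12})=O(1+e+L/H^2),$$

where we used $\alpha=\sqrt L\,2^{-H}$. Altogether,

$$T_0\le T_1+(1+O(\eta))\Phi+O(\log(T_0+2)).$$

This implies $T_0=O(T_1+\Phi+1)$. Substituting back gives

$$T_0\le(1+O(\eta))\Phi+O(\log(2+\Phi))+O(T_1). \tag{9}$$

For large $L$ and $H$, the first two terms sum to at most $\Lambda/2$. If the fallback is used, then $T_0=\Lambda$, so $T_1=\Omega(\Lambda)$ and the fallback costs $O(T_1)$. A bound of the form (9) thus holds for the whole search.

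**3. Irregular epochs.** If epoch $j$ is irregular, its bracket has width at least $2$ and at most $\lceil w/4^j\rceil$. The width is therefore at most $2w/4^j$, and $q$ is within $2wB/4^j$ cells of an end of its run. This holds for $O(mwB/4^j)$ keys. The epoch uses at most $2+2^j$ probes, so the average of $T_1$ is at most

$$\sum_{j\ge1}(2+2^j)\,O\Big(\frac{mwB}{n4^j}\Big)=O\Big(\frac{mwB}n\Big).$$

Combining the three steps proves the lemma. ∎

## D Proof of the Theorem on Random Keys

*Proof of Theorem 5.* **1. Segment counts.** For an integer $\varepsilon\ge1$, let $m(\varepsilon)$ be the least number of segments in an $\varepsilon$-PLA of $\mathcal K$. We claim that

$$\mathbb E\,m(\varepsilon)=O\big(1+\sqrt{n/\varepsilon}+n/\varepsilon^{3/2}\big). \tag{10}$$

Let $\Psi$ be the CDF. Since $\Psi'$ is Lipschitz, the support can be cut into this many pieces with two properties. On each piece, $n\Psi$ is within $\varepsilon/2$ of an affine function, and the expected number of keys is at most $\varepsilon^{3/2}$.

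For a piece $[s,s']$, let $Z$ be its number of keys, and put

$$U=\sup_{x\in[s,s']}\big|\,|\mathcal K\cap[s,x]|-n(\Psi(x)-\Psi(s))\big|.$$

The Dvoretzky–Kiefer–Wolfowitz inequality [21] states that the empirical CDF of $Z$ independent samples deviates from the true CDF by more than $t$ with probability at most $2\exp(-2Zt^2)$. Applying it conditionally on $Z$, and using $\operatorname{Var}Z\le\mathbb EZ$, gives $\mathbb EU^2=O(\varepsilon^{3/2})$.

If $U\le\varepsilon/2$, the piece needs one segment. Otherwise $1+Z/\varepsilon\le1+\sqrt\varepsilon+U/\varepsilon$ segments suffice. The expected number per piece is at most $1+(4\sqrt\varepsilon+2)\,\mathbb EU^2/\varepsilon^2=O(1)$. This proves (10).

**2. Stages.** Set $B_0=1$ and

$$B_{i+1}=2^{L_i}B_i,\qquad L_i=\max\Big(4,\Big\lfloor\tfrac12\log\min(B_i,n/B_i)\Big\rfloor\Big).$$

Stop at the first $t$ with $B_t\ge n$. The value $\log B_i$ grows geometrically until $B_i\ge\sqrt n$, and afterwards $\log(n/B_i)$ shrinks geometrically. Thus $t=O(\log\log n)=O(H)$, and $\sum_{i<t}L_i\le L+4$.

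Locate $q$ among the $O(1)$ pivots for page size $B_t$. For $i=t-1,\dots,0$, refine the bracket by running Algorithm 1 with page size $B_i$, width $w=2^{L_i}$ and $f(x)=x$. Each probe reads a single cell.

Let $H_i,\Phi_i,\eta_i$ be the parameters for $L_i$. As in the proof of Theorem 3, Lemma 2 bounds the cost of stage $i$, for every $\mathcal P$, by

$$(1+O(\eta_i))\Phi_i+O\big(\log(2+\Phi_i)+m(B_i)B_{i+1}/n\big).$$

Since $B_{i+1}\le16\min(B_i^{3/2},\sqrt{nB_i})$, the last term has expectation $O(1)$ by (10).

Stages with $L_i\ge L/H^3$ have $H_i\ge H-\frac32\log H$. Their first terms sum to at most $(1+o(1))\Phi$. The first terms of the other stages sum to $O(tL/H^3)=o(\Phi)$. Finally, each term $O(\log(2+\Phi_i))$ is at most $\frac\xi2\Phi_i+O_\xi(1)$. Summing over the $t$ stages gives $(1+\xi)\Phi+O(\log\log n)$. ∎
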